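\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of Quantized Output Feedback Stabilization
of Switched Linear Systems under Average Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wakaiki and Yamamoto proved that a continuous-time switched linear
system with state jumps can be stabilized by output feedback through a
``zooming'' quantizer with a dead zone. Their theorem assumes observable
modes with given stabilizing gains, knowledge of the active mode, a
quantizer range that is large relative to the quantization error, and a
large average dwell time. We give a short, self-contained proof that
covers every range and every average dwell time admitted by their
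conditions. It rests on a growth bound that holds for all choices of the
``zoom'' parameter and on a single shrinking level set. The feedback loop
stays closed throughout, and no state reconstruction is performed.
\end{abstract}

\section{Introduction}

A controller that receives its measurements through a finite alphabet
sees the plant with limited range and limited accuracy; see
\cite{Nair2007} for a survey. Both limitations can be overcome by
rescaling the quantizer on line \cite{Brockett2000,Liberzon2003Automatica}.
One first ``zooms out'' until the state is captured, and then ``zooms
in'' as the state approaches the origin.

Switching is a second source of instability, since a system can diverge
even when each of its modes is stable \cite{Liberzon2003Book}. The usual
remedy is to bound the switching rate by an average dwell time
\cite{Hespanha1999}.

Wakaiki and Yamamoto \cite[Theorem~2.4]{WY} treated the two effects
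together. For observable modes with given observer-based controllers and
a known switching signal, they showed that zooming achieves global
asymptotic stability if the quantizer has a dead zone and if its range
and the average dwell time are large enough. The purpose of this paper is
to prove that theorem, including its explicit dwell-time condition, by a
simpler argument.

The proof in \cite{WY}, two steps of which are written out only in the
conference version \cite{WYconf}, has three parts. First, the control is
turned off, and the state is reconstructed with an observability Gramian.
Second, the time needed to travel between two nested level sets is
estimated, and this estimate is carried across the switches. Third,
Lyapunov stability is derived from upper and lower bounds on the ``zoom''
parameter, which keep the output in the dead zone for a long time.

We replace these parts by the following observations.
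\begin{enumerate}
\item Because of the dead zone, the quantization error is at most a fixed
multiple of the output, \emph{whatever the ``zoom'' parameter is}. Hence
the closed loop grows at most exponentially, and we can zoom out without
opening it. At the end of this stage we need only a bound on the norm of
the state.
\item The ratio of the Lyapunov function to an exponential envelope
cannot cross a certain level. One level set therefore suffices. There is
no travel time to estimate, and a switch is handled in one line.
\item A weighted geometric mean of the growth bound and the decay bound
does not depend on time. This is Lyapunov stability.
\end{enumerate}

Several ingredients come from earlier work. The two stages and the
estimate of the derivative of the Lyapunov function are from
\cite{Brockett2000,Liberzon2003Automatica}. Waiting for an interval
without switches, and enlarging the ``zoom'' parameter at each switch,
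are from \cite{WY,WYconf}. Exponential weighting of Lyapunov functions is
the standard dwell-time technique \cite{Hespanha1999}. Geometrically
decreasing quantizer ranges appear in \cite{Liberzon2003TAC}, and sector
bounds on quantization errors in \cite{Fu2005}. Berger and Jungers
\cite{Berger2020} use a geometric mean to merge a separately established
Lyapunov stability with exponential decay; here the same device produces
the stability.

We know of no proof of the theorem other than that of \cite{WY,WYconf}.
Yuan and Baldi \cite{Yuan2017} simplify the quantizer update by means of
a time-varying Lyapunov function, for dwell-time switching. The
sampled-data schemes of \cite{Liberzon2014,WYcdc} use a different type of
quantizer and propagate reachable sets.

Section II describes the closed loop and states the theorem. Sections III
and IV prove convergence and Lyapunov stability, respectively. Section V
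works out the design for an example, and Section VI concludes.

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm and
$\|\cdot\|$ for the matrix norm it induces. The extreme eigenvalues of a
symmetric matrix $P$ are $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$. The
left limit of $f$ at $t$ is $f(t^-)$, and $\lfloor s\rfloor$ is the
integer part of $s$.

\section{Switched systems with quantized output feedback}

The setting is that of \cite{WY}.

\subsection{Switched linear systems}

The switching signal $\sigma$ is a right-continuous, piecewise-constant
map from $[0,\infty)$ to a finite set $\mathcal P$, and $N_\sigma(t,s)$
counts its switches in $(s,t]$. The plant has state $x\in\mathbb R^{\sf n}$
and obeys
\begin{equation}\label{eq:plant}
\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x
\end{equation}
between switches. At a switching time $t$, the state jumps to
$x(t)=R_{\sigma(t),\sigma(t^-)}x(t^-)$.

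\begin{assumption}\label{ass:system}
Each pair $(C_p,A_p)$ is observable, and gains $K_p$, $L_p$ are given
that make $A_p+B_pK_p$ and $A_p+L_pC_p$ Hurwitz. For some constants
$\tau_a>0$ and $N_0\ge1$,
\begin{equation}\label{eq:adt}
N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad(t>s\ge0).
\end{equation}
\end{assumption}

\subsection{Quantizer}

The quantizer $q$ is a piecewise-constant map from the output space to a
finite subset $\mathcal Q$ of that space. Its range $M$ and error bound
$\Delta$ satisfy $M>\Delta>0$ and
\begin{align}
|y|\le M&\quad\Rightarrow\quad|q(y)-y|\le\Delta,\label{eq:q1}\\
|y|>M&\quad\Rightarrow\quad|q(y)|>M-\Delta.\label{eq:q2}
\end{align}

\begin{assumption}\label{ass:dead}
The quantizer has a dead zone: for some $\Delta_0>0$, it vanishes on the
ball $|y|\le\Delta_0$.
\end{assumption}

The controller receives $q_\mu(y):=\mu q(y/\mu)$, where $\mu>0$ is the
``zoom'' parameter to be designed. Both the controller and the quantizer
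know the active mode.

\subsection{Controller}

The controller is
\[
\dot\xi=(A_\sigma+L_\sigma C_\sigma)\xi+B_\sigma u-L_\sigma q_\mu(y),
\qquad u=K_\sigma\xi,
\]
and $\xi$ jumps by the same matrices as $x$. Put
\[
z:=\begin{bmatrix}x\\x-\xi\end{bmatrix},\quad
F_p:=\begin{bmatrix}A_p+B_pK_p&-B_pK_p\\0&A_p+L_pC_p\end{bmatrix},\quad
\hat L_p:=\begin{bmatrix}0\\L_p\end{bmatrix},
\]
and $J_{p',p}:=\operatorname{diag}(R_{p',p},R_{p',p})$. The closed-loop
system becomes
\begin{equation}\label{eq:loop}
\dot z=F_\sigma z+\hat L_\sigma d,\qquad d=q_\mu(y)-y,
\end{equation}
with $z(t)=J_{\sigma(t),\sigma(t^-)}z(t^-)$ at switching times.

Since $F_p$ is Hurwitz, we can fix positive-definite matrices $P_p$,
$Q_p$ and a constant $c\ge1$ with
\begin{equation}\label{eq:lyap}
F_p^\top P_p+P_pF_p=-Q_p,\qquad
J_{p',p}^\top P_{p'}J_{p',p}\preceq cP_p\quad(p'\ne p).
\end{equation}
With extrema taken over $p\in\mathcal P$, define
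\begin{gather*}
\overline\lambda_P:=\max\lambda_{\max}(P_p),\quad
\underline\lambda_P:=\min\lambda_{\min}(P_p),\quad
\underline\lambda_Q:=\min\lambda_{\min}(Q_p),\\
C_{\max}:=\max\|C_p\|,\quad
\Theta:=\frac{2\max\|P_p\hat L_p\|}{\underline\lambda_Q},\quad
\rho:=\sqrt{\overline\lambda_P/\underline\lambda_P}.
\end{gather*}

\begin{remark}\label{rem:filippov}
As in \cite{WY}, solutions are Filippov solutions \cite{Filippov1988}.
Thus $z$ is absolutely continuous between switches, and \eqref{eq:loop}
holds almost everywhere with $d$ a convex combination of limits of
$q_\mu(y')-y'$ as $y'\to y$. In particular, \eqref{eq:q1} gives
\begin{equation}\label{eq:error}
|y|<M\mu\quad\Rightarrow\quad|d|\le\Delta\mu.
\end{equation}
Our rule changes $\mu$ only at switching times and at multiples of a
fixed period. In between, the right-hand side of \eqref{eq:loop} is
measurable and grows at most linearly, so solutions exist on
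$[0,\infty)$. All statements below apply to every solution.
\end{remark}

\subsection{Main result}

An update rule is \emph{causal} if it computes $\mu(t)$ from $\sigma$ on
$[0,t]$ and from $q_\mu(y)$ and $\xi$ on $[0,t)$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:system} and \ref{ass:dead} hold, and suppose
that
\begin{equation}\label{eq:hyp}
\Omega_0:=\frac{\rho\,\Theta\Delta C_{\max}}{M}<1,\qquad
\tau_a>\tau_*:=
\frac{\overline\lambda_P\log c}{\underline\lambda_Q(1-\Omega_0)}.
\end{equation}
Then there is a causal update rule, producing a right-continuous and
piecewise-constant $\mu$, under which the system \eqref{eq:loop} has the
following properties.

\emph{(i) Convergence to the origin:} There is $\beta>0$, and for each
$r>0$ a constant $D_r$, such that
\[
|z(0)|\le r\quad\Rightarrow\quad|z(t)|\le D_re^{-\beta t}\quad(t\ge0).
\]

\emph{(ii) Lyapunov stability:} For each $\varepsilon>0$ there is
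$\delta>0$ such that
\[
|z(0)|<\delta\quad\Rightarrow\quad|z(t)|<\varepsilon\quad(t\ge0).
\]
The constants $\beta$, $D_r$, and $\delta$ are the same for all $\sigma$
satisfying \eqref{eq:adt}.
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem \ref{thm:main} contains \cite[Theorem~2.4]{WY}. The condition on
$M$ there is $\Omega_0<1$ together with $M>2\Delta$, and we do not need
the latter. Stability is expressed there in terms of $x(0)$, with the
estimate starting at zero; in that case $|z(0)|=\sqrt2\,|x(0)|$.

The explicit dwell-time condition \cite[(32), (35), (38)]{WY}, which is
defined when $\Theta>0$, has two tuning parameters $\kappa>0$ and $T$. In
terms of $\Omega:=(1+\kappa)\Omega_0<1$, it reads
\[
\tau_a>\frac{T\log c}{2\log(1/\Omega)},\qquad
T>\frac{\overline\lambda_P}{\underline\lambda_Q}\cdot
\frac{1-\Omega^2}{\Omega(\Omega-\Omega_0)}.
\]
Since $(1-\Omega^2)/\Omega=2\sinh\log(1/\Omega)\ge2\log(1/\Omega)$, it
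implies
\[
\tau_a>\frac{\overline\lambda_P\log c}
{\underline\lambda_Q(\Omega-\Omega_0)}\ge\tau_*.
\]
Letting $\Omega\nearrow1$ shows that $\tau_*$ is exactly the infimum of
the thresholds of \cite{WY} over $\kappa$ and $T$.
\end{remark}

\section{The proof of convergence}

By \eqref{eq:hyp}, we can choose $\alpha$ strictly between
$(\log c)/(2\tau_a)$ and
$\underline\lambda_Q(1-\Omega_0)/(2\overline\lambda_P)$. For a
sufficiently small period $h>0$, we then have
\begin{equation}\label{eq:par}
\beta:=\alpha-\frac{\log c}{2\tau_a}>0,\qquad
h\le\frac{\tau_a}{2},\qquad
\underline\lambda_Q\bigl(1-e^{2\alpha h}\Omega_0\bigr)
\ge2\alpha\overline\lambda_P.
\end{equation}
We begin with the bound that does not depend on the update rule.

\begin{lemma}\label{lem:growth}
There are constants $a,b>0$, independent of $\mu$ and $\sigma$, such that
\begin{equation}\label{eq:growth}
|z(t)|\le ae^{bt}|z(0)|\qquad(t\ge0).
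\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\ell:=1+\max_{v\in\mathcal Q}|v|/\Delta_0$. Assumption
\ref{ass:dead} gives $|q(y)-y|\le\ell|y|$ for all $y$. This inequality is
preserved by scaling, limits, and convex combinations, so $|d|\le\ell|y|$
for every $\mu$. Hence $|\dot z|\le\Gamma|z|$ between switches, where
$\Gamma:=\max_p(\|F_p\|+\ell\|L_p\|\|C_p\|)$. A switch multiplies $|z|$ by
at most $\Lambda:=\max\{1,\max_{p'\ne p}\|R_{p',p}\|\}$. Gronwall's
inequality and \eqref{eq:adt} give \eqref{eq:growth} with
$a=\Lambda^{N_0}$ and $b=\Gamma+(\log\Lambda)/\tau_a$.
\end{IEEEproof}

\subsection{Bounding the state by ``zooming out''}

Observability is used only through the following standard inequality.

\begin{lemma}\label{lem:obs}
There is $\gamma>0$ such that, whenever $\sigma$ is constant on
$[t-h,t]$,
\begin{equation}\label{eq:obs}
|z(t)|\le\gamma\sup_{[t-h,t)}\bigl(|y|+|\xi|\bigr).
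\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $p$ be the active mode and $S$ the supremum in \eqref{eq:obs}.
Variation of constants in \eqref{eq:plant} gives, for $0<s\le h$,
\[
C_pe^{-A_ps}x(t)=y(t-s)+\int_{t-s}^{t}C_pe^{A_p(t-s-\tau)}
B_pK_p\xi(\tau)\,d\tau.
\]
The right-hand side is bounded by a constant times $S$. By observability,
$v\mapsto\sup_{0<s\le h}|C_pe^{-A_ps}v|$ is a norm on $\mathbb R^{\sf n}$,
and so it is equivalent to $|v|$. Thus $|z(t)|\le2|x(t)|+|\xi(t)|$ is
bounded by a constant times $S$. Take the largest constant over
$p\in\mathcal P$.
\end{IEEEproof}

The first stage of the update rule is
\[
\mu(t):=k!\qquad\bigl(kh\le t<(k+1)h,\quad k=0,1,\dots\bigr).
\]
Call the $k$th period \emph{quiet} if $\sigma$ is constant on
$[kh,(k+1)h]$ and $q_\mu(y)=0$ throughout $[kh,(k+1)h)$. The stage stops
at the end $t_0$ of the first quiet period, where we set
\begin{equation}\label{eq:mu0}
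\mu_0:=\frac{2\gamma\rho\,C_{\max}}{M}
\Bigl(M\mu(t_0^-)+\sup_{[t_0-h,t_0)}|\xi|\Bigr).
\end{equation}
During a quiet period $|y|\le M\mu$ by \eqref{eq:q2}. Lemma \ref{lem:obs}
therefore gives
\begin{equation}\label{eq:capture}
\rho\,C_{\max}|z(t_0)|<M\mu_0.
\end{equation}

\begin{lemma}\label{lem:stop}
For each $r>0$ there are constants $T_r$ and $\bar\mu_r$, independent of
$\sigma$, such that $|z(0)|\le r$ implies $t_0\le T_r$ and
$\mu_0\le\bar\mu_r$.
\end{lemma}

\begin{IEEEproof}
Choose $k_r$ so that $C_{\max}\,a\,r\,e^{b(k+1)h}\le\Delta_0\,k!$ for all
$k\ge k_r$. As long as the stage lasts, \eqref{eq:growth} and Assumption
\ref{ass:dead} give $q_\mu(y)=0$ on each period with $k\ge k_r$. Such a
period is quiet unless $(kh,(k+1)h]$ contains a switch. If $N$
consecutive periods each contain one, then $N\le N_0+N/2$ by
\eqref{eq:adt} and $h\le\tau_a/2$, that is, $N\le2N_0$. Hence
$t_0\le T_r:=(k_r+2N_0+1)h$. Before $t_0$ we have
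$\mu\le\lfloor T_r/h\rfloor!$ and $|\xi|\le2|z|\le2are^{bT_r}$, which
bounds \eqref{eq:mu0}.
\end{IEEEproof}

\subsection{Following an exponential envelope by ``zooming in''}

From $t_0$ on, we multiply $\mu$ by $e^{-\alpha h}$ after each period and
by $\sqrt c$ at each switch:
\[
\mu(t):=\mu_0\,c^{N_\sigma(t,t_0)/2}\,
e^{-\alpha h\lfloor(t-t_0)/h\rfloor}\qquad(t\ge t_0).
\]
The complete rule is causal, and $\mu$ is right-continuous and piecewise
constant. In the analysis we compare the state with the envelope
\[
\nu(t):=\mu_0\,c^{N_\sigma(t,t_0)/2}\,e^{-\alpha(t-t_0)},
\]
which jumps only at switches and satisfies $\nu\le\mu\le e^{\alpha h}\nu$.

\begin{lemma}\label{lem:envelope}
For all $t\ge t_0$, we have $C_{\max}|z(t)|<M\nu(t)$.
\end{lemma}

\begin{IEEEproof}
Put $V:=z^\top P_\sigma z$ and
$w:=C_{\max}\sqrt{V/\underline\lambda_P}\big/(M\nu)$, so that
\begin{equation}\label{eq:sandwich}
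C_{\max}|z|\le M\nu w\le\rho\,C_{\max}|z|.
\end{equation}
It suffices to show that $w<1$. This holds at $t_0$ by
\eqref{eq:capture}. A switch does not increase $w$, because it multiplies
$\nu^2$ by $c$ and, by \eqref{eq:lyap}, $V$ by at most $c$.

Between switches, consider the times at which $e^{-\alpha h}\le w<1$.
There $|y|\le C_{\max}|z|<M\nu\le M\mu$, so \eqref{eq:error} and
\eqref{eq:sandwich} give
\[
\Theta|d|\le\Theta\Delta\mu\le e^{2\alpha h}\Theta\Delta\,\nu w
\le e^{2\alpha h}\Omega_0|z|.
\]
By \eqref{eq:lyap} and \eqref{eq:par}, at almost all of these times
\[
\dot V=-z^\top Q_\sigma z+2z^\top P_\sigma\hat L_\sigma d
\le-\underline\lambda_Q|z|\bigl(|z|-\Theta|d|\bigr)
\le-2\alpha\overline\lambda_P|z|^2\le-2\alpha V.
\]
Since $\dot\nu=-\alpha\nu$, this says that $\frac{d}{dt}w^2\le0$.

Let $\bar w:=\max\{w(t_0),e^{-\alpha h}\}<1$. As $w$ has no upward jumps,
it could exceed $\bar w$ only by increasing over a switch-free interval
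on which $\bar w\le w<1$. We have just shown that $w$ is nonincreasing on
every such interval. Hence $w\le\bar w$ for all $t\ge t_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main} (i)]
Let $|z(0)|\le r$. Lemmas \ref{lem:stop} and \ref{lem:envelope} and
\eqref{eq:adt} give
\[
|z(t)|\le\frac{M\bar\mu_rc^{N_0/2}}{C_{\max}}\,e^{-\beta(t-t_0)}
\qquad(t\ge t_0),
\]
while \eqref{eq:growth} gives $|z(t)|\le are^{bT_r}$ for
$t\le t_0\le T_r$. Thus (i) holds with
$D_r:=e^{\beta T_r}\max\{are^{bT_r},\,M\bar\mu_rc^{N_0/2}/C_{\max}\}$.
\end{IEEEproof}

\begin{remark}
In \cite{WY}, the dead zone is used only for Lyapunov stability. Our
argument also yields (i) without it, if $M>2\Delta$ and the control is
turned off in the first stage, as it is there. Hold $\xi=0$ until $t_0$,
and replace $q_\mu(y)=0$ in the definition of a quiet period by
$|q_\mu(y)|\le(M-\Delta)\mu$. This test is passed when
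$|y|\le(M-2\Delta)\mu$, and it implies $|y|\le M\mu$. Moreover,
\eqref{eq:growth} holds up to $t_0$ with $\Gamma=\max_p\|A_p\|$, and the
proof of (i) does not use it afterwards. That proof then applies with
$M-2\Delta$ in place of $\Delta_0$.
\end{remark}

\section{The proof of Lyapunov stability}

Let $|z(0)|\le1$ and $\theta:=\beta/(b+\beta)\in(0,1)$, so that
$b\theta=\beta(1-\theta)$. By \eqref{eq:growth} and part (i) with $r=1$,
\[
|z(t)|\le\bigl(ae^{bt}|z(0)|\bigr)^{\theta}
\bigl(D_1e^{-\beta t}\bigr)^{1-\theta}
=a^\theta D_1^{1-\theta}|z(0)|^\theta\qquad(t\ge0).
\]
The right-hand side depends on neither $t$ nor $\sigma$, and it tends to
zero with $|z(0)|$. This proves (ii) and completes the proof of Theorem
\ref{thm:main}.\hfill$\Box$

\section{Numerical example}

To illustrate the choice of constants, take two unstable scalar modes,
\begin{align*}
(A_1,B_1,C_1,K_1,L_1)&=(1,\,1,\,1,\,-2,\,-2),\\
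(A_2,B_2,C_2,K_2,L_2)&=(1,\,-1,\,-1,\,2,\,2),
\end{align*}
with jumps $R_{1,2}=R_{2,1}=2$. For both modes, \eqref{eq:lyap} holds
with
\[
F_p=\begin{bmatrix}-1&2\\0&-1\end{bmatrix},\quad
P_p=\begin{bmatrix}1&1\\1&3\end{bmatrix},\quad Q_p=2I,\quad c=4.
\]
Hence $\overline\lambda_P=2+\sqrt2$, $\rho=1+\sqrt2$, and
$\Theta=2\sqrt{10}$. For a quantizer with a dead zone, $M=10$, and
$\Delta=0.05$, we get $\Omega_0\approx0.0763$ and $\tau_*\approx2.56$. If
$\tau_a=4$, then \eqref{eq:par} holds with $\alpha=1/4$, $h=1$, and
$\beta\approx0.077$. Since $|y|=|x|$, we may take $\gamma=2$ in
\eqref{eq:mu0}. After the first quiet period, the rule multiplies $\mu$ by
$e^{-1/4}$ once per unit of time and doubles it at each switch.

\section{Concluding remarks}

We have derived the stabilization theorem of \cite{WY} from three
elementary estimates: a growth bound that is independent of the ``zoom''
parameter, an observability inequality, and a bound by an exponential
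envelope. The resulting rule acts on $\mu$ alone and does not require
knowledge of $N_0$ or $\Delta_0$. Like the original result, it relies on
immediate knowledge of the active mode and on the absence of
disturbances.

\end{document}
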